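# A Sharp Roughness Threshold for Nonlinear Goursat Problems and Wave Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature kernel solves a linear Goursat problem and depends continuously on its inputs in every rough path topology. We determine when this universal limit theorem survives for nonlinear Goursat problems. We treat two classes whose classical solutions are always global: kernel equations with bounded smooth coefficients, and $(1+1)$-dimensional wave maps into compact Riemannian manifolds. In each class the theorem holds for all geometric $p$-rough data if and only if $p\le 2$. The positive half is deterministic, and it also covers almost every sample path of every continuous semimartingale. For the negative half we construct data that are $\alpha$-Hölder geometric rough paths for every $\alpha<1/2$ and whose solutions explode in finite time. For wave maps the target is a torus with a smooth metric. The exploding solution winds around it infinitely often and solves a nonlinear step-2 log-PDE explicitly.

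## 1. Introduction

Goursat problems describe the interaction of two signals, each running on its own clock. They define signature kernels [24] and infinite-width limits of controlled neural networks [20], and they govern colliding waves in one space dimension. The signals are often very irregular. For equations driven by a single signal, Lyons' universal limit theorem [18] deals with this difficulty: if the coefficients are bounded and smooth, solutions converge whenever the drivers converge as rough paths, whatever the roughness and the time horizon.

This article concerns the corresponding question for two signals. We study the *kernel equation*
$$
\partial_u\partial_v f=F(f)(\dot x_u,\dot y_v), \tag{K}
$$
where $F(f)$ is bilinear, and the *wave map equation*
$$
\partial_u\partial_v\phi=\Gamma(\phi)(\partial_u\phi,\partial_v\phi),\qquad \phi(\cdot,0)=x,\quad \phi(0,\cdot)=y, \tag{W}
$$
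where $-\Gamma$ denotes the Christoffel symbols of a Riemannian metric.

The signature kernel is the linear case $F(f)=f\langle\cdot,\cdot\rangle$ of (K). Lemercier, Lyons and Salvi [17] showed that for smooth rough inputs it solves an enlarged system, the log-PDE, and that the resulting schemes converge for all geometric rough paths. They also proposed to read that system as a homogenisation limit. Building on two-parameter rough integration [9, 10], Cass, Crisan, Iannucci and Turner [7] formulated two-parameter rough equations and proved well-posedness for the signature and Schwinger–Dyson kernels. Nonlinear equations in the plane had earlier been treated by Young integration [23] and, on manifolds, by Itô calculus [21].

For (W), the speeds $|\partial_u\phi|$ and $|\partial_v\phi|$ are conserved [22], so smooth solutions are global. Keel and Tao [16] obtained global solutions in $H^s$ for $s>3/4$. Bringmann, Lührmann and Staffilani [5] proved local well-posedness for $C^\alpha$ Cauchy data with $\alpha>1/2$, and almost surely for Brownian data. Bringmann [4] made the Brownian solutions global for compact Lie groups, using an invariant measure. For Brownian characteristic data on spheres, Brzeźniak and Jendrej [6] obtained accumulation points of a discrete scheme.

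These results leave open whether the rough path lift is enough for a global nonlinear theory. We show that the answer changes at Brownian roughness.

- Theorem 4.1 gives the global universal limit theorem for (K) and (W) whenever the data can be cut into $O(\delta^{-2})$ pieces of size $\delta$, without concentration. This includes all $p$-rough paths with $p\le2$ and all continuous semimartingales. No independence or invariant measure is needed.
- Theorem 4.2 shows that both equations can explode for data that are $\alpha$-Hölder rough paths for every $\alpha<1/2$. In particular, no a priori bound in terms of these rough path norms can give global existence for Brownian data on a general target.

To our knowledge, Theorem 4.2 is the first explosion result for one-dimensional wave maps into a compact Riemannian manifold. Its proof uses the homogenisation suggested in [17]: the area of one wave acts on the other as a magnetic field, and this effect can be amplified repeatedly.

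Several ideas are borrowed. Flows on spaces of paths go back to [11, 19], and on spaces of controlled paths to [1]. Approximate conservation of speed at a fine scale is the idea behind [16]. The count of pieces is a variant of the greedy count of [8]. Designing a target to carry prescribed dynamics is in the spirit of [25], and our metric is of Kaluza–Klein type.

### 1.1. Outline

Section 2 fixes the definitions. Section 3 rewrites the equations as controlled equations on path space, which yields a log-PDE and a local estimate. The main results are in Section 4 and the exploding solutions in Section 5. Section 6 lists open questions. All proofs are in the appendices.

## 2. Main definitions

### 2.1. Rough paths

Fix $p\in(2,3)$. A rough path $\mathbf x$ on an interval $J$ consists of a starting point and a continuous multiplicative functional $(\mathbf x^1,\mathbf x^2)$ with
$$
\|\mathbf x\|_J:=\|\mathbf x^1\|_{p\text{-var},J}+\|\mathbf x^2\|_{p/2\text{-var},J}<\infty .
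$$
We use Euclidean and Hilbert–Schmidt norms. A linear map $T$ acts by $T\mathbf x=(T\mathbf x^1,T^{\otimes2}\mathbf x^2)$, so orthogonal maps preserve $\|\mathbf x\|$. Convergence means convergence of the starting points together with $\|\mathbf x^k-\mathbf x\|\to0$.

All our rough paths are geometric, that is, limits of the canonical lifts of smooth paths. This includes every weakly geometric rough path of finite $p'$-variation with $p'<p$ [14, Ch. 8].

We use two standard facts. Consider $d\Psi=V(\Psi)\,d\mathbf y$ in a Banach space, with a finite-dimensional driver and smooth vector fields whose derivatives are bounded on bounded sets.

**(R1)** If the solution exists on a compact interval, so do the solutions for nearby drivers and initial values. They converge uniformly when these data converge, and the lifts of their finite-dimensional linear images converge as rough paths ([18], [12, Ch. 8]).

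**(R2)** Suppose $\mathbf y$ is the lift of a smooth path $y$ with $\sum_j(b^j_t-b^j_s)(\nu_j\otimes\nu_j'-\nu_j'\otimes\nu_j)$ added to its second level, where $b$ is smooth. Then the equation is the ODE $\dot\Psi=V_{\dot y}(\Psi)+\sum_j\dot b^j[V_{\nu_j},V_{\nu'_j}](\Psi)$ [13, 2].

Let $N_\delta(\mathbf x;J)$ be the least number of intervals in a partition of $J$ on each of which $\|\delta^{-1}\mathbf x\|\le1$.

**Definition 2.1 (Quadratic type).** A rough path is of *quadratic type* if, for every $c>0$, its time interval can be partitioned into finitely many intervals $J$ with
$$
\limsup_{\delta\to0}\ \delta^2N_\delta(\mathbf x;J)\le c .
$$

**Lemma 2.2.** *Rough paths with $\|\mathbf x^1\|_{2\text{-var}}+\|\mathbf x^2\|_{1\text{-var}}<\infty$ are of quadratic type. The Stratonovich lift of a continuous semimartingale is almost surely of quadratic type.*

The proof is in Appendix A.1.

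### 2.2. Goursat problems

In (K) we assume $F\in C_b^\infty$, and we fix smooth boundary values $f(\cdot,0)$ and $f(0,\cdot)$.

In (W) the target is $\mathbb R^m$ with a uniformly positive metric $g\in C_b^\infty$, and $x_0=y_0$. This covers every compact Riemannian manifold $M$. Indeed, embed $M$ in $\mathbb R^m$, extend its metric to a tubular neighbourhood so that the normal reflection is an isometry, and glue it to the Euclidean metric. Then $M$ is totally geodesic, so wave maps into $M$ are wave maps into $(\mathbb R^m,g)$.

For smooth $x,y$ both problems have unique global smooth solutions. For (K) this follows from the boundedness of $F$, and for (W) from $\partial_v|\partial_u\phi|_g=\partial_u|\partial_v\phi|_g=0$.

The *horizontal traces* of a solution are the paths $u\mapsto(x_u,f(u,v))$ for (K) and $u\mapsto\phi(u,v)$ for (W). Vertical traces are defined symmetrically.

**Definition 2.3 (Solvable data).** A pair $(\mathbf x,\mathbf y)$ is *solvable* on a rectangle if, for every sequence of smooth data converging to it, the lifts of the traces of the classical solutions converge, uniformly over all horizontal and vertical lines.

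Interlacing two sequences shows that the limit depends only on $(\mathbf x,\mathbf y)$. We call it the solution.

## 3. The log-ODE method on path space

### 3.1. Smooth case

For a path $\eta$ and a vector $e\in\mathbb R^m$, let $V_e(\eta)$ be the parallel field along $\eta$ that starts at $e$. It is the solution of $h=e+\int\Gamma(\eta)(d\eta,h)$. Equation (W) says that $\Psi_v=\phi(\cdot,v)$ solves
$$
\dot\Psi_v=V_{\dot y_v}(\Psi_v),\qquad \Psi_0=x. \tag{3.1}
$$
By (R2), area in $y$ adds Lie brackets to this equation. We compute them for the metric
$$
g_A=|d\zeta|^2+\sum_{j=1}^4|dw_j+iw_jA_j|^2\qquad\text{on }\mathbb R^d\times\mathbb C^4, \tag{3.2}
$$
where $A_1,\dots,A_4$ are smooth real one-forms on $\mathbb R^d$. Let $\nu_j$ be the standard basis of $\mathbb C^4$. A smooth path *with area $b$* means its lift, modified as in (R2) with $\nu_j'=i\nu_j$.

**Lemma 3.1 (A nonlinear log-PDE).** *Let $b$ be smooth, and let $\zeta$ be a smooth solution, on a rectangle with lower left corner $(u_0,v_0)$, of*
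$$
\partial_u\partial_v\zeta=-\sum_{j=1}^4\dot b^j(v)\,dA_j(\partial_u\zeta,\cdot)^\sharp . \tag{3.3}
$$
*Let $\phi^k$ be the wave maps for $g_A$ with bottom data $(\zeta(\cdot,v_0),0)$ and with smooth left data converging to $(\zeta(u_0,\cdot),0)$ with area $b$. Then $\phi^k(\cdot,v)\to(\zeta(\cdot,v),0)$ in $C^1$, uniformly in $v$. Moreover, the lift of $\phi^k(u,\cdot)$ converges to $(\zeta(u,\cdot),0)$ with area $b$.*

Here $\sharp$ is the Euclidean identification of covectors with vectors. The proof is in Appendix A.2.

### 3.2. Rough case

The *$\delta$-size* of a horizontal trace on $[r,r']$ is
$$
\big\|(\delta^{-1}x,f)\big\|_{[r,r']}\quad\text{for (K)},\qquad 
\big\|\delta^{-1}g(\phi(r,v))^{1/2}\phi(\cdot,v)\big\|_{[r,r']}\quad\text{for (W)}.
$$
These expressions refer to the lifts. The same definitions apply to vertical traces and to limits of traces. The following lemma, proved in Appendix A.3, says that sizes are almost conserved across a small cell.

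**Lemma 3.2 (Cell estimate).** *There are $\delta_0,C_0>0$, depending only on $p$ and on $F$ or $g$, with the following property. Let $\delta,\delta'\le\delta_0$, and consider a sequence of smooth solutions on a rectangle. Suppose their lifted bottom and left traces converge, to limits of $\delta$-size at most $2$ and $\delta'$-size at most $2$ respectively. Then:*

1. *The lifted traces converge uniformly over all horizontal and vertical segments crossing the rectangle.*
2. *The $\delta$-size of each horizontal limit exceeds that of the bottom by at most $C_0\delta\delta'$. The $\delta'$-size of each vertical limit exceeds that of the left side by at most $C_0\delta\delta'$.*

Thus a piece of size $\delta$ can safely cross about $\delta^{-2}$ pieces of the same size. This is the origin of the exponent $2$.

## 4. Main result

The results of this section are proved in Appendix B.

**Theorem 4.1 (Global solutions).** *If $\mathbf x$ and $\mathbf y$ are of quadratic type, then $(\mathbf x,\mathbf y)$ is solvable on the whole rectangle, for (K) and for (W).*

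The hypothesis concerns each path separately. By Lemma 2.2 it holds almost surely for any two continuous semimartingales, whatever their joint law.

**Theorem 4.2 (Explosion).** *There exist*

1. *a coefficient $F\in C_b^\infty$ on $\mathbb R^9$, smooth boundary values, and drivers $\mathbf x,\mathbf y$ in $\mathbb R^4$ for (K), and*
2. *a smooth periodic metric on $\mathbb R^{25}$ and data $\mathbf x,\mathbf y$ for (W),*

*with the following properties. The paths $\mathbf x,\mathbf y$ are geometric $\alpha$-Hölder rough paths on $[0,1]$ for every $\alpha\in(1/3,1/2)$. They are solvable on $[0,r]^2$ for every $r<1$. The solution is smooth on $[0,1)^2$, and its value at $(r,r)$ tends to infinity as $r\uparrow1$.*

*Consequently, for any smooth data converging to $(\mathbf x,\mathbf y)$, the supremum norms of the classical solutions tend to infinity. In case 2, the induced wave maps into the compact torus have no uniformly convergent subsequence.*

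Say that the universal limit theorem holds at exponent $p'\ge1$ if classical solutions on $[0,1]^2$ converge uniformly whenever their smooth data converge as geometric $p'$-rough paths.

**Corollary 4.3.** *The universal limit theorem holds at exponent $p'$ for every $F\in C_b^\infty$ if and only if $p'\le2$. It holds for wave maps into every compact Riemannian manifold if and only if $p'\le 2$.*

**Remark 4.4.** The step-2 log-PDE method replaces the data by piecewise log-linear paths. These have finite $2$-variation, so every approximate problem is globally solvable. For data of finite $p'$-variation with $p'<p$, the approximations converge in $p$-variation. Approximating them in turn by smooth paths shows that the method converges when such data are of quadratic type, and diverges for the data of Theorem 4.2.

## 5. The exploding solutions

Both examples are cascades. At each stage, a coil of unit radius in one variable magnifies a tiny, faster oscillation in the other variable. The magnified oscillation is the coil of the next stage.

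### 5.1. A staircase of interactions

For $n\ge0$ put
$$
I_n=[1-2^{-n},1-2^{-n-1}],\qquad \Omega_n=2^{n^3}.
$$
Let $s_n$ be the increasing affine function that maps $I_n$ onto $[0,1]$. We evaluate it at $u$ when $n$ is even and at $v$ when $n$ is odd.

Fix a smooth $\Theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Fix also $\chi\in C_c^\infty(0,1)$ with $\chi=1$ on $[1/5,4/5]$. Given uniformly bounded smooth curves $B_n:\mathbb R\to\mathbb R^7$ whose derivatives vanish outside $[1/5,4/5]$, define on $[0,1)^2$
$$
q=\sum_{n\ge0}\Theta(s_{n-1})\big(B_n(s_n)-B_n(0)\big),\qquad \zeta(u,v)=(u,v,q(u,v))\in\mathbb R^9, \tag{5.1}
$$
with the convention $\Theta(s_{-1})=1$. The sum is locally finite, and $\zeta(\cdot,0)$ and $\zeta(0,\cdot)$ are smooth on $[0,1]$.

The derivative $\partial_u\partial_v\zeta$ vanishes outside the cells $C_n=\{s_{n-1},s_n\in[0,1]\}$, $n\ge1$. On $C_n$,
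$$
q=\sum_{l\le n-2}\big(B_l(1)-B_l(0)\big)+B_{n-1}(s_{n-1})-B_{n-1}(0)+\Theta(s_{n-1})\big(B_n(s_n)-B_n(0)\big). \tag{5.2}
$$
On the diagonal,
$$
q(r,r)=\sum_{l<n}\big(B_l(1)-B_l(0)\big)+O(1),\qquad r\in I_n. \tag{5.3}
$$

The first two coordinates of $\zeta$ record $(u,v)$. We use them to regard each $s_n$ as a function on the target $\mathbb R^9$ as well.

### 5.2. The kernel equation

Write $\mathbb R^7=\mathbb Re\oplus P_0\oplus P_1$ with $P_0,P_1\cong\mathbb R^3$, and set $P_n=P_{n\bmod2}$. The curve $\gamma(t)=(\sin t,\sin2t,\cos3t)$ is an embedded circle with $\oint\gamma\otimes d\gamma=0$. Choose a compactly supported smooth one-form $\theta$ on $\mathbb R^3$ with $\theta_\gamma(\dot\gamma)=1$. Choose a cutoff $\chi_0$ supported in $[1/5,4/5]$ and equal to $1$ on $[1/4,3/4]$. Set
$$
B_n(s)=\Theta(s)e+\chi_0(s)\gamma(\Omega_ns)\in\mathbb Re\oplus P_n\cong\mathbb R^4,\qquad \beta_n=2^{n^2-n^3/2},
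$$
$$
x=\sum_{n\text{ even}}\beta_nB_n(s_n),\qquad y=\sum_{n\text{ odd}}\beta_nB_n(s_n).
$$

For odd $n$, let $\eta$ be the $P_{n-1}$-coordinate on the target, let $\dot x_P$ be the $\mathbb R^3$-part of $\dot x$, and define
$$
F_n(\dot x,\dot y)=\frac{\Theta'(s_{n-1})\,\chi(s_n)}{\beta_{n-1}\beta_n\Omega_{n-1}}\;\theta_\eta(\dot x_P)\,\dot y\ \in\ \mathbb Re\oplus P_n .
$$
For even $n\ge2$, exchange $\dot x$ and $\dot y$ on the right. The coefficient is $F=\sum_{n\ge1}F_n$, and the exploding solution is $f=\zeta$.

### 5.3. Wave maps

Here the force cannot be chosen freely, since (3.3) preserves $|\partial_u\zeta|$. We therefore keep $B_n$ on a unit sphere, which makes all the unwanted reaction terms vanish.

Take an orthogonal decomposition $\mathbb R^7=\operatorname{span}(e_0,e_1,e_2)\oplus P_0\oplus P_1$ with $P_0,P_1\cong\mathbb C$. Put
$$
e_n=e_{n\bmod3},\qquad P_n=P_{n\bmod 2},\qquad E_n=\operatorname{span}(e_n,e_{n+1})\oplus P_n,
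$$
and identify each $E_n$ isometrically with $\mathbb R^4$. Choose a smooth map $(\rho_1,\rho_2,\rho_3):\mathbb R\to S^2$ such that

- it equals $(1,0,0)$ for $s\le1/5$ and $(-1,0,0)$ for $s\ge4/5$;
- $\rho_2=\frac12$ and $\rho_3=\Theta-\frac12$ on $[1/3,2/3]$.

Set
$$
B_n(s)=\rho_1(s)e_n+\rho_2(s)e^{i\Omega_ns}+\rho_3(s)e_{n+1}\in E_n,
$$
where the middle term lies in $P_n$. Then $|B_n|=1$, $B_n(0)=e_n$ and $B_n(1)=-e_n$.

For $n\ge1$ put
$$
\varepsilon_n=2^{-n^2},\qquad \beta_n=\frac1{\varepsilon_n\Omega_{n-1}},\qquad o_n=-2\sum_{l\le n-2}e_l-e_{n-1}-\tfrac12e_n .
$$
Let $\xi\in E_n$ and $\eta\in P_{n-1}$ denote the components of $q-o_n$, where $q$ is now the coordinate on $\mathbb R^7$. Let $\psi$ be a cutoff equal to $1$ on the ball of radius $4$ and supported in the ball of radius $5$. Define one-forms on $\mathbb R^9$ by
$$
\theta_n=4\varepsilon_n\,\Theta'(s_{n-1})\,\chi(s_n)\,\psi(q-o_n)\,(\eta^1d\eta^2-\eta^2d\eta^1),\qquad A^{(n)}_j=\xi^j\theta_n, \tag{5.4}
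$$
and put $A=\sum_{n\text{ odd}}A^{(n)}$ and $A'=\sum_{n\text{ even}}A^{(n)}$.

On $\mathbb R^9\times\mathbb C^4\times\mathbb C^4=\mathbb R^{25}$ take
$$
g=|d\zeta|^2+\sum_j|dw_j+i\kappa w_jA_j|^2+\sum_j|dw'_j+i\kappa w'_jA'_j|^2 . \tag{5.5}
$$
Here $\kappa(w,w')$ is a cutoff supported in the unit ball and equal to $1$ near $0$. Each of the forms $\kappa w_jA_j^{(n)}$ and $\kappa w_j'A_j^{(n)}$ is extended with period $20$ in every coordinate.

The data $\mathbf x$ and $\mathbf y$ are the smooth paths $(\zeta(\cdot,0),0,0)$ and $(\zeta(0,\cdot),0,0)$, with area $a$ in the $w'$-planes and area $b$ in the $w$-planes respectively, where
$$
a=\sum_{n\ge2\text{ even}}\beta_n\big(B_n(s_n)-e_n\big),\qquad b=\sum_{n\text{ odd}}\beta_n\big(B_n(s_n)-e_n\big).
$$
The exploding solution is $\phi=(\zeta,0,0)$.

## 6. Conclusion and future directions

The linear Goursat problem of the signature kernel is globally stable at every roughness. For bounded nonlinear coefficients and for compact Riemannian targets, global stability holds up to and including semimartingale data, and it fails for every $p>2$.

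Several questions remain. Our metric is smooth but not analytic, and we have not tried to reduce its dimension. The drivers in Section 5.2 are canonical lifts of paths that are smooth before the final time, whereas the roughness in Section 5.3 is carried by the area. We do not know whether wave maps can explode for data of the first kind. We also do not know whether explosion can have positive probability for fractional Brownian data with Hurst index below $1/2$.

## References

[1] I. Bailleul, *Regularity of the Itô–Lyons map*, Confluentes Math. 7 (2015).

[2] C. Bellingeri, P. K. Friz, S. Paycha and R. Preiß, *Smooth rough paths, their geometry and algebraic renormalization*, Vietnam J. Math. 50 (2022).

[3] A. L. Besse, *Einstein Manifolds*, Springer, 1987.

[4] B. Bringmann, *Invariant Gibbs measures for (1+1)-dimensional wave maps into Lie groups*, arXiv:2309.06261.

[5] B. Bringmann, J. Lührmann and G. Staffilani, *The wave maps equation and Brownian paths*, arXiv:2111.07381.

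[6] Z. Brzeźniak and J. Jendrej, *Statistical mechanics of the wave maps equation in dimension 1+1*, arXiv:2206.13605.

[7] T. Cass, D. Crisan, A. Iannucci and W. F. Turner, *Signature kernel and Schwinger–Dyson kernel equations as two-parameter rough differential equations*, arXiv:2605.08844.

[8] T. Cass, C. Litterer and T. Lyons, *Integrability and tail estimates for Gaussian rough differential equations*, Ann. Probab. 41 (2013).

[9] T. Cass and J. Pei, *A Fubini type theorem for rough integration*, Rev. Mat. Iberoam. 39 (2023).

[10] K. Chouk and M. Gubinelli, *Rough sheets*, arXiv:1406.7748.

[11] B. K. Driver, *A Cameron–Martin type quasi-invariance theorem for Brownian motion on a compact Riemannian manifold*, J. Funct. Anal. 110 (1992).

[12] P. K. Friz and M. Hairer, *A Course on Rough Paths*, 2nd ed., Springer, 2020.

[13] P. K. Friz and H. Oberhauser, *Rough path limits of the Wong–Zakai type with a modified drift term*, J. Funct. Anal. 256 (2009).

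[14] P. K. Friz and N. B. Victoir, *Multidimensional Stochastic Processes as Rough Paths*, Cambridge University Press, 2010.

[15] M. Gubinelli, *Controlling rough paths*, J. Funct. Anal. 216 (2004).

[16] M. Keel and T. Tao, *Local and global well-posedness of wave maps on $\mathbb R^{1+1}$ for rough data*, Int. Math. Res. Not. (1998).

[17] M. Lemercier, T. Lyons and C. Salvi, *Log-PDE methods for rough signature kernels*, arXiv:2404.02926.

[18] T. Lyons, *Differential equations driven by rough signals*, Rev. Mat. Iberoam. 14 (1998).

[19] T. Lyons and Z. Qian, *Flow equations on spaces of rough paths*, J. Funct. Anal. 149 (1997).

[20] N. Muça Cirone, M. Lemercier and C. Salvi, *Neural signature kernels as infinite-width-depth-limits of controlled ResNets*, ICML, 2023.

[21] J. R. Norris, *Twisted sheets*, J. Funct. Anal. 132 (1995).

[22] K. Pohlmeyer, *Integrable Hamiltonian systems and interactions through quadratic constraints*, Comm. Math. Phys. 46 (1976).

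[23] L. Quer-Sardanyons and S. Tindel, *The 1-d stochastic wave equation driven by a fractional Brownian sheet*, Stochastic Process. Appl. 117 (2007).

[24] C. Salvi, T. Cass, J. Foster, T. Lyons and W. Yang, *The signature kernel is the solution of a Goursat PDE*, SIAM J. Math. Data Sci. 3 (2021).

[25] T. Tao, *On the universality of potential well dynamics*, Dyn. Partial Differ. Equ. 14 (2017).

## Appendix A. Proofs of the lemmas

### A.1. Proof of Lemma 2.2

In the first case, $\omega=\|\mathbf x^1\|^2_{2\text{-var}}+\|\mathbf x^2\|_{1\text{-var}}$ is a control. Cutting each time it reaches $\delta^2/4$ gives $N_\delta(\mathbf x;J)\le1+4\omega(J)/\delta^2$. The claim follows from the continuity of $\omega$.

For a semimartingale, use as a clock the sum of time, the trace of the quadratic variation, and the total variation of the drift. Since $N_\delta$ is invariant under time change, we may assume that the last two are $1$-Lipschitz.

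Cut $J$ into intervals $J_i$ of length $\delta^2\le 1$, the last possibly shorter, and let $\mathcal F_i$ be the past at the start of $J_i$. Greedy cutting gives
$$
N_\delta(\mathbf x;J_i)\le \xi_i:=1+C\big(\delta^{-p}\|\mathbf x^1\|^p_{p\text{-var},J_i}+\delta^{-p}\|\mathbf x^2\|^{p/2}_{p/2\text{-var},J_i}\big).
$$
The rough path Burkholder–Davis–Gundy inequality [14, Thm. 14.12] bounds each moment of the homogeneous $p$-variation norm of a lifted local martingale by a constant times the same moment of the square root of its bracket. The drift has length at most $\delta^2$ on $J_i$. Hence $\mathbb E[\xi_i^2\mid\mathcal F_i]\le C$.

The martingale sum $\delta^2\sum_i(\xi_i-\mathbb E[\xi_i\mid\mathcal F_i])$ therefore has variance $O(\delta^2)$, so it tends to zero almost surely along $\delta=2^{-k}$. Since $N_\delta$ is monotone in $\delta$, we get $\limsup\delta^2N_\delta(\mathbf x;J)\le C|J|$ almost surely, simultaneously for all $J$ with rational endpoints. ∎

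### A.2. Proof of Lemma 3.1

The fields $V_e$ are smooth on the Banach space of $C^1$ paths, with derivatives bounded on bounded sets. Let $D$ denote covariant differentiation and $R(X,X')=[\nabla_X,\nabla_{X'}]-\nabla_{[X,X']}$. We use the standard symmetries of $R$ [3, Ch. 1].

The bracket $[V_e,V_{e'}](\eta)=D_{V_e}V_{e'}-D_{V_{e'}}V_e$ vanishes at $u_0$, because $e$ and $e'$ are constant vectors. Since $D_uV_e=D_uV_{e'}=0$, the first Bianchi identity gives
$$
D_u[V_e,V_{e'}]=R(\dot\eta,V_e)V_{e'}-R(\dot\eta,V_{e'})V_e=-R(V_e,V_{e'})\dot\eta. \tag{A.1}
$$

For $g_A$, the submanifold $\{w=0\}$ is flat. It is totally geodesic, being the fixed set of the isometry $w\mapsto-w$. The mixed part of the metric is $2\sum_jA_j\,(w_j^1dw_j^2-w_j^2dw_j^1)$. Hence, for $X,X'$ tangent to $\{w=0\}$,
$$
\nabla_X\nu_j=A_j(X)\,i\nu_j,\qquad \nabla_X(i\nu_j)=-A_j(X)\,\nu_j,\qquad R(X,X')\nu_j=dA_j(X,X')\,i\nu_j .
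$$
So parallel transport rotates each $w_j$-plane and preserves $\nu_j\wedge i\nu_j$. By pair symmetry, $\langle R(\nu_j,i\nu_j)X,X'\rangle=dA_j(X,X')$. The normal part of $R(\nu_j,i\nu_j)X$ vanishes by the reflection. For $\eta$ in $\{w=0\}$, equation (A.1) now yields
$$
[V_{\nu_j},V_{i\nu_j}](\eta)(u)=-\int_{u_0}^udA_j(\dot\eta,\cdot)^\sharp\,du' .
$$

Thus (3.3) says that $\Psi_v=(\zeta(\cdot,v),0)$ solves the ODE in (R2), and (R1) gives both convergence statements. The area added to the vertical trace at $u$ is $\sum_j\int V_{\nu_j}(u)\wedge V_{i\nu_j}(u)\,db^j=\sum_j\int \nu_j\wedge i\nu_j\,db^j$. ∎

### A.3. Proof of Lemma 3.2

By symmetry it suffices to treat horizontal traces. Let $(u_0,v_0)$ be the lower left corner. Translate the target so that the limiting value there is $0$. This does not affect the constants, since the coefficients lie in $C_b^\infty$.

Let $X^k$ be the $k$-th bottom trace, rescaled and started at zero. Thus $X^k$ consists of the increments of $(\delta^{-1}x^k,f^k)$ for (K), and of $\delta^{-1}\phi^k$ for (W). Define $Y^k$ from the left side in the same way, using $\delta'$. For large $k$ the lifts $\mathbf X^k,\mathbf Y^k$ have norms bounded by a fixed constant.

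We may assume that $\sum_k2^k\|\mathbf X^{k+1}-\mathbf X^k\|\le1$. Indeed, if the horizontal lifts were not uniformly Cauchy, we could select pairs of indices far enough out to obtain a subsequence that satisfies this bound and is still not Cauchy.

*Step 1: one Banach algebra for the whole sequence.* Let $\Lambda$ be the Banach algebra of real sequences with norm $\sup_k|a_k|+\sup_k2^k|a_{k+1}-a_k|$. The sequence $\mathbf X=(\mathbf X^k)_k$ is a continuous multiplicative functional with finitely many coordinates in $\Lambda$. Its $p$-variation control $\omega$ is bounded by a fixed constant.

Let $\mathcal A$ be the Banach space of $\Lambda$-valued controlled paths, that is, pairs $(h,h')$ with
$$
\|h'_{s,t}\|_\Lambda\le C\omega(s,t)^{1/p},\qquad \|h_{s,t}-h'_sX_{s,t}\|_\Lambda\le C\omega(s,t)^{2/p}.
$$
Its norm is the sum of the best constants and the supremum norms. The basic estimates for controlled paths ([15], [12, Chs. 4 and 7]) use only Chen's identity, Taylor's formula, submultiplicativity and the sewing lemma. They therefore hold with scalars in $\Lambda$, and give the following.

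- The product and the rough integral $(h,\tilde h)\mapsto\int_{u_0}^\cdot h\,d\tilde h$ are bounded bilinear maps on $\mathcal A$, and $\|\int_s^th_{s,r}\,d\tilde h_r\|_\Lambda\le C\|h\|\|\tilde h\|\,\omega(s,t)^{2/p}$.
- Every smooth function $G$ of finitely many real variables acts on tuples from $\mathcal A$, and maps bounded sets to bounded sets.

Write $G(h+\tilde h)=G(h)+\nabla G(h)\tilde h+H(h,\tilde h)[\tilde h,\tilde h]$ with $H$ smooth. This shows that the action of $G$ is differentiable with derivative $\nabla G$. By induction it is smooth, with derivatives bounded on bounded sets.

For a tuple $\Xi$ from $\mathcal A$, let $\mathbf S_k(\Xi)$ be the lift of its $k$-th coordinate. The first item gives, on bounded sets,
$$
\|\mathbf S_{k+1}(\Xi)-\mathbf S_k(\Xi)\|\le C2^{-k},\qquad \|\mathbf S_k(\Xi)-\mathbf S_k(\tilde\Xi)\|\le C\|\Xi-\tilde\Xi\|_{\mathcal A}. \tag{A.2}
$$
Below, $\Xi$ and $Z$ range over the closed subspace of tuples that vanish at $u_0$.

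*Step 2: an equation with a small coefficient.* We put both problems in the form
$$
d\Xi_v=\delta\delta'\,W(K_v,\Xi_v)\,dY_v,\qquad \Xi_{v_0}=X, \tag{A.3}
$$
where $K$ solves a finite-dimensional equation driven by $Y$.

For (K), take $K_v=f(u_0,v)$ and $\Xi_v=(\Xi^x,\Xi^f)=(\delta^{-1}(x-x_{u_0}),\,f(\cdot,v)-K_v)$. Then (A.3) holds with
$$
W(K,\Xi)\dot Y=\Big(0,\ \int_{u_0}^\cdot F(K+\Xi^f)(d\Xi^x,\dot Y^y)\Big).
$$

For (W), let $y=\phi(u_0,\cdot)$ and write $\phi(\cdot,v)=y_v+\delta Z_v$. Define the operator $Lh=\int_{u_0}^\cdot\Gamma(y+\delta Z)(dZ,h)$. For bounded $Z$ and small $\delta$, equation (3.1) reads $\partial_v\phi=(1-\delta L)^{-1}\dot y$. Write $\Gamma(y+z)=\Gamma(y)+\Gamma_1(y,z)[z]$ with $\Gamma_1$ smooth. Then
$$
\partial_vZ=\Gamma(y)(Z,\dot y)+\delta W_0(y,Z)\dot y,
$$
where
$$
W_0(y,Z)e=\int_{u_0}^\cdot\Gamma_1(y,\delta Z)[Z](dZ,e)+L^2(1-\delta L)^{-1}e .
$$
Let $U_v$ be parallel transport along $y$, so that $\dot U=\Gamma(y)(U\cdot,\dot y)$. Set $\Xi=U^{-1}Z$ and $K=(y,U,U^{-1})$. Since $\dot y=\delta'\dot Y$, equation (A.3) holds with $W=U^{-1}W_0(y,U\Xi)$.

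In both cases Step 1 makes $W$ a smooth map on any fixed ball of tuples from $\mathcal A$, once $\delta_0$ is small. Its derivatives are bounded uniformly in $\delta\le\delta_0$. The norm of $K$ as a $Y$-controlled path is bounded by a fixed constant.

*Step 3: solving the equation.* Drive (A.3) by $\mathbf Y^\ell$, where $\ell\le\infty$ and $\mathbf Y^\infty$ is the limit, and use the corresponding $K^\ell$. Consider the unit ball of $\mathbf Y^\ell$-controlled paths around the constant path $X$. On this ball the map $\Xi\mapsto\delta\delta'\int W(K^\ell,\Xi)\,d\mathbf Y^\ell$ has norm and Lipschitz constant at most $C\delta\delta'$. For small $\delta_0$ we obtain solutions $\Xi^{(\ell)}$ with
$$
\sup_v\|\Xi^{(\ell)}_v-X\|_{\mathcal A}\le C\delta\delta',\qquad \sup_v\|\Xi^{(\ell)}_v-\Xi^{(\infty)}_v\|_{\mathcal A}\to0, \tag{A.4}
$$
the second statement by (R1).

Since $X^k$ is smooth, taking the $k$-th coordinate maps $\mathcal A$ boundedly into the continuous paths of finite $p/2$-variation, and it turns rough integrals into Young integrals. In that space the path-space form of (K) or (W) is an ODE with a locally Lipschitz vector field, by Young's theory. By uniqueness, the $k$-th coordinate of $\Xi^{(k)}$ is the path $\Xi$ built from the $k$-th classical solution.

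By (A.2) and (A.4), $\mathbf S_k(\Xi_v^{(k)})$ converges uniformly in $v$. Its limit lies within $C\delta\delta'$ of $\lim_k\mathbf X^k$. This proves the lemma for (K). For (W) the rescaled trace is $U_v\Xi_v$. Parallel transport is an isometry, so $g(y_v)^{1/2}U_v=O_v\,g(y_{v_0})^{1/2}$ with $O_v$ orthogonal. The $\delta$-size therefore changes by at most $C\delta\delta'$ in this case too. ∎

## Appendix B. Main results

### B.1. Proof of Theorem 4.1

Fix smooth data converging to $(\mathbf x,\mathbf y)$, together with their classical solutions. All sizes below refer to limits of traces of this one sequence. Put $c=1/(4C_0)$.

There is a constant $\lambda>0$ such that the bottom data have $\delta$-size at most $1$ on every interval where $\|(\lambda\delta)^{-1}\mathbf x\|\le1$. For (K) we also require the smooth boundary path to have length at most $\lambda$ there. These conditions pass to subintervals, and the same holds for $\mathbf y$.

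By Definition 2.1 we can therefore cut each axis into finitely many intervals with the following property. For all small $\delta$, each of them splits into at most $c\delta^{-2}$ pieces, on every subinterval of which the data have $\delta$-size at most $1$.

The products of these intervals are blocks $R_1,\dots,R_L$. Order them so that each block comes after those below it and to its left. We construct inductively scales $\delta_l\le\delta_0$ and grids on $R_l$ with at most $2c\delta_l^{-2}$ rows and columns, such that:

> On each cell of the grid on $R_l$, the lifted traces converge uniformly over all crossing segments, and their limits have $\delta_l$-size at most $2$.

Suppose this has been done for $l'<l$. Partition the sides of $R_l$ into the pieces above at scale $\delta_l$, and add the coordinates of all earlier grid lines. If $\delta_l$ is small enough, each side has at most $2c\delta_l^{-2}$ intervals and
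$$
\sum_{l'<l}2c\delta_{l'}^{-2}\cdot C_0\delta_l\delta_{l'}\le\tfrac12. \tag{B.1}
$$

Let $J$ be a horizontal interval of the new grid. On the axis $v=0$ it has $\delta_l$-size at most $1$. In each block $R_{l'}$ below $R_l$, it lies within a single column. Apply Lemma 3.2, with scales $(\delta_l,\delta_{l'})$, to the product of $J$ with each row in turn. The left sides satisfy the hypothesis by induction. By (B.1), $J$ reaches the bottom of $R_l$ with $\delta_l$-size at most $3/2$. The same argument applies to the vertical intervals on the left side of $R_l$.

Now apply Lemma 3.2, with scales $(\delta_l,\delta_l)$, to the cells of $R_l$ in order. Along any row or column the size increases by at most $2c\delta_l^{-2}\cdot C_0\delta_l^2=1/2$. All sizes thus stay at most $2$, which completes the induction.

There are finitely many cells in total, and concatenation of rough paths is continuous. Hence the lifted traces converge uniformly on the whole rectangle. ∎

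### B.2. Proof of Theorem 4.2 for the kernel equation

*The coefficient.* We have $\beta_{n-1}\beta_n\Omega_{n-1}=2^{(n^2-n+1)/2}$. Hence $\|F_n\|_{C^k}\le C_k2^{nk-(n^2-n+1)/2}$ for every $k$, and $F\in C_b^\infty$.

*The drivers.* On an interval of length $h$, the first two levels of the lift of $B_n$ are bounded by $C\min(1,\Omega_nh)$ and $C\min(1,\Omega_nh)^2$. For $\Omega_nh\le1$ this is the Lipschitz bound. For $\Omega_nh>1$ it follows by integration by parts, because $\gamma\otimes\dot\gamma$ has a periodic primitive.

The $n$-th piece of $x$ or $y$ thus has homogeneous $\alpha$-Hölder norm at most $C\beta_n(2^n\Omega_n)^\alpha$. This is summable for every $\alpha<1/2$. The canonical lifts on $[0,1)$ therefore extend to $[0,1]$. By interpolation they are geometric $\alpha$-Hölder rough paths for every $\alpha<1/2$.

*The equation.* Off the cells $C_n$, both sides of (K) vanish along $\zeta$. On $C_n$ only $F_n$ contributes. Take $n$ odd, the even case being symmetric.

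Where $\Theta'(s_{n-1})\ne0$, formula (5.2) gives $\eta=\gamma(\Omega_{n-1}s_{n-1})$, and so $\theta_\eta(\dot x_P)=\beta_{n-1}\Omega_{n-1}\,\partial_us_{n-1}$. Also $\dot y=\beta_n\partial_vB_n(s_n)$, and $\chi(s_n)=1$ wherever this is nonzero. Therefore
$$
F(\zeta)(\dot x,\dot y)=\partial_u\Theta(s_{n-1})\,\partial_vB_n(s_n)=\partial_u\partial_v\zeta .
$$

*Explosion.* On $[0,r]^2$ the data are smooth. By Theorem 4.1 they are solvable there, and the constant approximating sequence shows that the solution is $\zeta$. By (5.3), $q(r,r)=ne+O(1)$ for $r\in I_n$. ∎

### B.3. Proof of Theorem 4.2 for wave maps

*The metric.* We have $\|A^{(n)}\|_{C^k}\le C_k2^{nk-n^2}$, so $g$ is smooth. It is the sum of the squares of a triangular coframe, so it is positive definite. Being periodic, it is uniformly positive and descends to a torus.

*The data.* For $\alpha<1/2$, the $n$-th term of $a$ or $b$ has $2\alpha$-Hölder norm at most
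$$
C\beta_n(2^n\Omega_n)^{2\alpha}=C\,2^{\,n^2-(n-1)^3+2\alpha(n+n^3)},
$$
which is summable. So $\mathbf x$ and $\mathbf y$ are weakly geometric $\alpha$-Hölder rough paths for every $\alpha<1/2$, and hence geometric ones. On $[0,r]$ the areas are smooth, so the data have finite $2$-variation. By Lemma 2.2 and Theorem 4.1 they are solvable on $[0,r]^2$.

*The log-PDE.* We check (3.3) on $C_n$ for odd $n$. The even case is symmetric. Write $\sigma=s_{n-1}(u)$ and $\tau=s_n(v)$. By (5.2),
$$
q-o_n=B_{n-1}(\sigma)+\tfrac12e_n+\Theta(\sigma)\big(B_n(\tau)-e_n\big).
$$
This has norm less than $4$, so $\psi=1$ near it, and no periodic translate of $A^{(n)}$ contributes.

Both sides of (3.3) vanish unless $\sigma\in[1/3,2/3]$ and $\tau\in[1/5,4/5]$. In that range the $e_n$-component of $B_{n-1}(\sigma)$ is $\Theta(\sigma)-\frac12$. Since $e_{n-1}$ and $P_{n-1}$ are orthogonal to $E_n$, we get
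$$
\xi=\Theta(\sigma)B_n(\tau),\qquad \eta=\tfrac12e^{i\Omega_{n-1}\sigma},\qquad \theta_n(\partial_u\zeta)=\varepsilon_n\Omega_{n-1}\,\partial_u\Theta(\sigma).
$$
Using $dA_j^{(n)}=d\xi^j\wedge\theta_n+\xi^jd\theta_n$, the right side of (3.3) equals
$$
\theta_n(\partial_u\zeta)\,\dot b-(\dot b\cdot\partial_u\xi)\,\theta_n^\sharp-(\dot b\cdot\xi)\,d\theta_n(\partial_u\zeta,\cdot)^\sharp,
$$
where $\dot b=\beta_n\partial_vB_n(\tau)\in E_n$.

Because $|B_n|=1$, the vector $\dot b$ is orthogonal to $B_n(\tau)$, and hence to both $\xi$ and $\partial_u\xi$. Only the first term survives. As $\beta_n\varepsilon_n\Omega_{n-1}=1$, it equals $\partial_u\Theta(\sigma)\,\partial_vB_n(\tau)=\partial_u\partial_v\zeta$.

On every cell $I_i\times I_j$ that is not one of the $C_n$, equation (3.3) holds with $A=0$.

*Identification of the solution.* We claim that the horizontal traces of the solution are those of $(\zeta,0,0)$ with area $a$ in the $w'$-planes, and that the vertical traces are those of $(\zeta,0,0)$ with area $b$ in the $w$-planes. We argue by induction over the cells $I_i\times I_j$.

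Suppose the claim holds on the bottom and left sides of a cell. These data have finite $2$-variation. By Theorem 4.1 we may compute the solution in the cell from any smooth approximation of them.

The cutoffs in (5.4) are supported in the interiors of the cells $C_n$. So near the image of our cell under $(\zeta,0,0)$, at most one $A^{(n)}$ is nonzero. By symmetry, suppose that $n$ is odd or that there is none. In that neighbourhood $g$ is the product of a metric (3.2) in $(\zeta,w)$ and the flat metric in $w'$.

Approximate the bottom data by $(\zeta,0,w'^k)$, where the smooth paths $w'^k$ start at $0$ and converge to the pure area path $a$. Approximate the left data by smooth paths with $w'=0$ and the same starting point. For the product metric, the classical solution is $(\phi^k(u,v),w'^k(u))$ with $\phi^k$ as in Lemma 3.1. It converges uniformly to $(\zeta,0,0)$, so for large $k$ it is also a wave map for $g$.

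Lemma 3.1 identifies the limits of its vertical traces. On horizontal lines $\phi^k$ converges in $C^1$ and $w'^k\to0$ uniformly, so the cross integrals vanish in the limit and the area $a$ is unchanged. This proves the claim.

*Explosion.* By (5.3), $q(r,r)=-2\sum_{l<n}e_l+O(1)$ for $r\in I_n$, and this tends to infinity.

For either equation, the classical solutions for any approximating sequence converge on every $[0,r]^2$ to the solution just identified. Their supremum norms therefore tend to infinity. Finally, a uniformly convergent sequence of maps from $[0,1]^2$ to the torus has uniformly bounded lifts when the lifted base points converge. So no subsequence of the torus-valued wave maps converges uniformly. ∎

### B.4. Proof of Corollary 4.3

Convergence as geometric $p'$-rough paths implies convergence at every larger exponent [14, Ch. 9].

If $p'\le2$, the data thus converge in $p$-variation. Their limits have finite $2$-variation, so Lemma 2.2 and Theorem 4.1 apply.

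If $p'>2$, take $2<p<\min(p',3)$. Smooth approximations in $p$-variation of the data of Theorem 4.2 then converge as $p'$-rough paths, while their solutions do not converge uniformly. ∎
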